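\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cstar}{C_\star}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\GL}{GL}

\title{\textbf{Sectors and Singularities}\\[0.3em]
\large A cyclic symmetry can replace identifiability}
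\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local learning coefficient (LLC) of a graph attention head is known when its query--key matrix is identifiable. A sparse mask can destroy identifiability, even among matrices of rank one. We show that when the model has a cyclic symmetry, identifiability only has to hold for low-rank matrices inside each character sector separately. Invisible directions that mix sectors create new zeros of the loss, but for invariant and for generic teachers they leave the LLC unchanged. This follows from a general theorem on log canonical thresholds of equivariant maps. We then compute the LLC on every Cayley graph of prime order $n$, and for cyclic sliding windows on any number $n$ of nodes. With linearly independent node features, $D$ visible keys, head dimension $k<n$ and a generic teacher of rank $r$, it is
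\[
\tfrac12\min\bigl\{n(D-1),\ n(k+r)-\lfloor (k+r+1)^2/4\rfloor\bigr\}.
\]
For prime $n$ we also find the multiplicity in every case. In particular, $k+r+1$ keys per query give exactly the LLC and multiplicity of full attention, however large the graph is.
\end{abstract}

\section{Introduction}

Singular Learning Theory (SLT) measures the complexity of a model near a parameter by the local learning coefficient \cite{Watanabe,Lau}. Varadarajan, More, Das and Gupta \cite{VMDG} study it for an attention head on a symmetric graph. They split the Fisher form into symmetry sectors. Separately, they compute the LLC under the assumption that this form is positive definite in the query--key matrix. The sectors play no part in the computation, and the graph does not appear in the answer. We ask whether the sectors can do the work of the assumption: \emph{is it enough for the head to be identifiable one sector at a time?}

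A head only produces matrices of low rank, so these are the matrices to test. However, the sector components of a low-rank matrix usually have high rank. A head can therefore pass the test in every sector and still be blind to many matrices of rank one. Its loss then has a different zero set from that of matrix factorization, and no two-sided comparison of the losses is possible.

Exact coefficients are known for fully observed products. Aoyagi and Watanabe \cite{AW} treated reduced-rank regression, Treisman \cite{Treisman} gives the real and complex thresholds at every factorization, and deep products are treated in \cite{LR}. Masked products define Lov\'asz--Saks--Schrijver ideals \cite{CW}. These have rational singularities when the width is large compared with the degree \cite{TV}, and Xie \cite{Xie} found their complex threshold for the complete graph. These works do not give the threshold of a sparse cyclic mask for a head that is narrower than its window.

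\paragraph{Setup}
We use the teacher--student model of \cite{VMDG}, with a frozen encoder and trainable query and key matrices. Our main examples are Cayley graphs of $\Z_n$ with positional features.

\paragraph{Our Results}
The answer to the question is yes. Theorem~\ref{thm:general} shows that sector-wise identifiability preserves the complex threshold of any equivariant analytic map. Theorem~\ref{thm:sector} deduces that the LLC formula of \cite{VMDG} remains valid, for every invariant teacher and for almost every teacher. Corollary~\ref{cor:fourier} verifies the hypothesis for Fourier positional encodings on prime Cayley graphs and sliding windows. For linearly independent features, Theorem~\ref{thm:exact} gives the LLC for every window size, including windows too small for the hypothesis to hold, and also treats the multiplicity. Its formula can fail for Cayley graphs of composite order (Section~\ref{sec:composite}).

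The proofs combine vanishing theorems with the holomorphic Lefschetz formula to show that any excess singularity must meet a fixed point of the symmetry. On a Cayley graph the fixed points are built from characters, and the Fourier uncertainty principle \cite{Tao} rules them out. The use of invariant multiplier ideals and their cohomology goes back to Nadel \cite{Nadel}. Equivariant arcs appear in \cite{DL}, and are related to fixed points on resolutions in \cite{NS}.

\subsection{Notation}

\begin{center}
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
Symbol & Meaning\\
\midrule
$H\in\R^{n\times d}$ & Encoder output, with rows $h_i^\T$.\\
$A,B\in\R^{d\times k}$ & Query and key matrices, with $1\le k\le d$.\\
$\cstar,\ r,\ w$ & Teacher matrix, its rank $r\le k$, and $w=k+r$.\\
$S,\ D$ & Set of visible offsets in $\Z_n$, and its size $D\ge2$.\\
$P,\ \chi_\alpha$ & Cyclic shift matrix, and the character $x\mapsto e^{2\pi\sqrt{-1}\alpha x/n}$ as a vector.\\
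$L$ & Linear map from a query--key matrix to the visible logit differences.\\
$\lambda,\ m,\ \lct$ & LLC, multiplicity, and complex log canonical threshold.\\
$\lesssim,\ \asymp$ & One-sided and two-sided bounds up to positive constants.\\
\bottomrule
\end{tabularx}
\end{center}

\section{SLT context and notation}

\subsection{Loss and thresholds}

Let $K\ge0$ be real analytic, not identically zero, and zero at $\theta_\star$. On a small neighbourhood $\mathcal U$ of $\theta_\star$,
\[
\int_{\mathcal U} e^{-\tau K}\,d\theta\asymp\tau^{-\lambda}(\log\tau)^{m-1},\qquad\tau\to\infty,
\]
and this defines $\lambda$ and $m$ \cite{Watanabe}. Equivalently, $\lambda$ is the supremum of the $c$ for which $K^{-c}$ is integrable near $\theta_\star$. If $K\lesssim K'$, then $\lambda\le\lambda'$, and in the case of equality $m\ge m'$.

For a holomorphic map $\Phi$ vanishing at $\theta_\star$, let $\lct(\Phi)$ be the supremum of the $c$ for which $\|\Phi\|^{-2c}$ is integrable on a complex neighbourhood. It depends only on the ideal generated by the components of $\Phi$. If $\Phi$ is real, a resolution defined over $\R$ gives the standard inequality \cite{Saito}, \cite[\S2.2]{Treisman}
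\begin{equation}\label{eq:realcomplex}
\lct(\Phi)\le2\lambda(\|\Phi\|^2).
\end{equation}

We use the following facts from algebraic geometry. Let $\fa\ne0$ be an ideal sheaf on a smooth complex projective variety $X$, and let $\pi:Y\to X$ be a log resolution with $\fa\cO_Y=\cO_Y(-F)$. For rational $c>0$ the multiplier ideal is
\[
\cJ(\fa^c)=\pi_*\cO_Y(K_{Y/X}-\lfloor cF\rfloor).
\]
It is independent of $\pi$, and is trivial at a point exactly when $c$ is less than the threshold of $\fa$ there.
\begin{itemize}
\item[(V1)] \emph{Local vanishing} \cite[\S9.4]{Laz}. For $q>0$, $R^q\pi_*\cO_Y(K_{Y/X}-\lfloor cF\rfloor)=0$.
\item[(V2)] \emph{Kawamata--Viehweg vanishing} \cite[\S9.1]{Laz}. If $\Delta$ is a nef and big $\mathbb Q$-divisor whose fractional part has simple normal crossing support, then $H^q(Y,K_Y+\lceil\Delta\rceil)=0$ for $q>0$.
\item[(Lef)] \emph{Lefschetz formula} \cite{Donovan,BFQ}. Let $\sigma$ be a finite-order automorphism of a smooth complex projective variety, and $\mathcal F$ an equivariant coherent sheaf. If the support of $\mathcal F$ contains no fixed point, then $\sum_q(-1)^q\operatorname{tr}(\sigma\mid H^q(\mathcal F))=0$.
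\item[(Sub)] \emph{Subadditivity} \cite[Theorem 2.9]{DK}. For ideals of holomorphic germs, $\lct(\fa+\fb)\le\lct(\fa)+\lct(\fb)$.
\end{itemize}

\subsection{Input graph}

Node $i$ sees a set of nodes $\mathcal A_i$. In a Cayley graph of $\Z_n$, with visibility determined by graph distance, $\mathcal A_i=i+S$ for a fixed $S\subset\Z_n$. We allow any $S$ of size $D\ge2$, symmetric or not.

\begin{definition}
The set $S$ has \emph{full spark} if any $D$ distinct characters of $\Z_n$ are linearly independent as functions on $S$.
\end{definition}

If $n$ is prime, every $S$ has full spark, by Chebotar\"ev's theorem that all minors of the Fourier matrix are nonzero \cite{Tao}. For any $n$, an interval has full spark, by the Vandermonde determinant. Intervals are the sliding windows.

\subsection{Attention mechanism and the learning setup}

On input $(H,i)$, the head applies the softmax over $j\in\mathcal A_i$ to the logits $k^{-1/2}h_i^\T AB^\T h_j$, plus fixed biases. There are finitely many inputs, each of positive probability. The loss $K(A,B)$ is the expected KL divergence from the teacher, which has $\cstar$ in place of $AB^\T$. Define
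\[
L(Z)=\bigl(h_i^\T Z(h_j-h_{j'})\bigr)_{(H,i),\ j,j'\in\mathcal A_i}.
\]
The softmax Fisher matrix is positive definite modulo constants. So near any factorization of $\cstar$,
\begin{equation}\label{eq:loss}
K(A,B)\asymp\|L(AB^\T-\cstar)\|^2.
\end{equation}
The identifiability assumption of \cite{VMDG} says that $\ker L=0$. In the Cayley examples the inputs are the pairs $(P^gH,i)$, for one matrix $H$ and all $g,i\in\Z_n$. The translates of $H$ only repeat coordinates of $L$, so $\rank L\le n(D-1)$.

Write $\cstar=A_0B_0^\T$, where $A_0$ and $B_0$ have $r$ columns. We always compute at the \emph{canonical point}
\[
A_\star=[A_0\ \ 0],\qquad B_\star=[B_0\ \ 0].
\]
Up to the gauge action of $\GL(k)$, which preserves $\lambda$ and $m$, this is the balanced pair of \cite{VMDG}. \emph{Almost every teacher} refers to Lebesgue measure on $(A_0,B_0)$. For $r=0$ it means the zero teacher.

We will compare with the fully observed loss $\|AB^\T-\cstar\|^2$. For $\cstar\in\R^{M\times N}$ and any width $k\ge r$, its coefficient at the canonical point is given by \cite{AW,Treisman}
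\begin{equation}\label{eq:AW}
2\lambda=r(M+N-r)+\min_{0\le j\le\min(N-r,\,k-r)}\bigl[(M-r)j+(N-r-j)(k-r-j)\bigr],
\end{equation}
and $m$ is the number of minimizers. The complex threshold $\lct(AB^\T-\cstar)$ also equals \eqref{eq:AW}; see \cite{Treisman} or Appendix~\ref{app:sv}.

\section{Structural graph symmetry and sector identifiability}

Let $R\in\GL_d(\R)$ have finite order, and put $\rho(Z)=RZR^\T$. A \emph{sector} is an eigenspace of $\rho$ in $\C^{d\times d}$. The typical source of $R$ is a graph automorphism that acts linearly on the features, as in $PH=HR$. Thus our sectors lie in the space of query--key matrices, whereas those of \cite{VMDG} lie in score space. We extend $L$ complex-linearly.

\begin{assumption}[Sector identifiability]\label{ass}
The map $\rho$ preserves $\ker L$, and $L(Z)\ne0$ for every nonzero matrix $Z$ of rank at most $k+r$ that lies in a single sector.
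\end{assumption}

\subsection{Thresholds of equivariant maps}

\begin{theorem}[Sectors determine the complex threshold]\label{thm:general}
Let $\sigma$ and $\rho$ be linear automorphisms of finite order of $\C^N$ and of a finite-dimensional complex space $\mathcal W$. Let $\Phi:(\C^N,0)\to(\mathcal W,0)$ be a nonzero holomorphic germ with $\Phi\circ\sigma=\rho\circ\Phi$, taking values in a closed set $\mathcal C$ that is stable under complex scalars. Let $L$ be a linear map on $\mathcal W$ with $\rho$-invariant kernel. If $\mathcal C\cap\ker L$ contains no eigenvector of $\rho$, then
\[
\lct(L\circ\Phi)=\lct(\Phi).
\]
\end{theorem}

\begin{proof}
Let $\fm$ be the maximal ideal at $0$. For an integer $e\ge1$, consider the $\sigma$-invariant ideals
\[
\fa=(L\circ\Phi)+\fm^e\ \subset\ \fb=(\Phi)+\fm^e.
\]
It suffices to prove $\lct(\fa)=\lct(\fb)$. Indeed, (Sub) then gives
\[
\lct(L\circ\Phi)\le\lct(\Phi)\le\lct(\fb)=\lct(\fa)\le\lct(L\circ\Phi)+N/e,
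\]
and we let $e\to\infty$.

Both ideals contain $\fm^e$, so they define ideal sheaves on $X=\mathbb P^N$ that are trivial away from $0$. By functorial resolution, there is a projective, $\sigma$-equivariant log resolution $\pi:Y\to X$ of both, which is an isomorphism away from $0$. Let $F_\fa\ge F_\fb$ be the two divisors.

\emph{Step 1: the support of $F_\fa-F_\fb$ contains no fixed point.}
Let $y\in\pi^{-1}(0)$ be fixed, and let $\omega$ be a root of unity of the same order as $\sigma$. There are local coordinates at $y$ in which $\sigma$ acts by $\diag(\omega^{e_1},\dots,\omega^{e_N})$, with all $e_a\ge1$. The arcs
\[
y(t)=(z_1t^{e_1},\dots,z_Nt^{e_N}),\qquad z\in\C^N,
\]
sweep out a neighbourhood of $y$. Choose one that is not contained in $\pi^{-1}(0)$. Its image $\theta(t)=\pi(y(t))$ satisfies $\theta(\omega t)=\sigma\theta(t)$.

Suppose $\Phi(\theta(t))=t^aZ+O(t^{a+1})$ with $Z\ne0$. Then $Z\in\mathcal C$, and equivariance gives $\rho Z=\omega^aZ$. Hence $L(Z)\ne0$, so $\Phi$ and $L\circ\Phi$ vanish to the same order along $\theta$. This is also true if $\Phi\circ\theta\equiv0$. Therefore $\fa$ and $\fb$ have the same finite order along $\theta$. A local equation of the effective divisor $F_\fa-F_\fb$ thus has order zero along $y(t)$, so it does not vanish at $y$.

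\emph{Step 2: a gap between the thresholds forces a fixed point.}
Suppose $c=\lct(\fa)<\lct(\fb)$. Then $\cJ(\fb^c)=\cO_X$. The divisor $K_{Y/X}-\lfloor cF_\fa\rfloor$ lies over $0$, and its smallest coefficient is $-1$. Hence $\cJ(\fa^c)=\fm$. Consider the equivariant sheaf
\[
\mathcal F=\cO_Y(K_{Y/X}-\lfloor cF_\fb\rfloor)\big/\cO_Y(K_{Y/X}-\lfloor cF_\fa\rfloor).
\]
By (V1), $\pi_*\mathcal F=\cO_X/\fm$ and the higher direct images vanish. So $H^0(\mathcal F)=\C$ with the trivial action, and there is no other cohomology. The alternating trace is $1$. By Step 1 the support of $\mathcal F$ has no fixed point, which contradicts (Lef).
\end{proof}

\subsection{The learning coefficient under sector identifiability}

\begin{theorem}[Rank-$r$ LLC from sectors]\label{thm:sector}
Under Assumption~\ref{ass}, the LLC at the canonical point is
\begin{equation}\label{eq:sector}
\lambda=\tfrac12\bigl(dw-\lfloor w^2/4\rfloor\bigr),\qquad w=k+r,
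\end{equation}
for every rank-$r$ teacher with $\rho(\cstar)=\cstar$, and also for almost every rank-$r$ teacher.
\end{theorem}

The value \eqref{eq:sector} is \eqref{eq:AW} with $M=N=d$. It is the value obtained in \cite[Theorem 2]{VMDG} for $\ker L=0$.

\begin{proof}
Since $K\lesssim\|AB^\T-\cstar\|^2$, the right side of \eqref{eq:sector} is an upper bound for every teacher.

Suppose $\rho(\cstar)=\cstar$. Then $(RA_0)(RB_0)^\T$ is another rank factorization of $\cstar$. So $RA_0=A_0\xi_0$ and $RB_0=B_0\xi_0^{-\T}$ for some $\xi_0\in\GL(r)$, which has finite order because $R$ does. Put $\xi=\diag(\xi_0,I_{k-r})$ and combine the symmetry with a gauge transformation:
\[
\sigma(A,B)=(RA\xi^{-1},\,RB\xi^{\T}).
\]
This linear map has finite order and fixes the canonical point. The map $\Phi=AB^\T-\cstar$ satisfies $\Phi\circ\sigma=\rho\circ\Phi$, and its values have rank at most $w$. Theorem~\ref{thm:general} and \eqref{eq:realcomplex} give
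\[
2\lambda\ge\lct(L\circ\Phi)=\lct(\Phi)=dw-\lfloor w^2/4\rfloor.
\]

A generic teacher has no symmetry, so we absorb it into a wider head:
\begin{equation}\label{eq:absorb}
AB^\T-A_0B_0^\T=[A\ \ A_0]\,[B\ \ {-B_0}]^\T.
\end{equation}
Apply the preceding argument to the zero teacher and width $w$. Since $w\le2d$, formula \eqref{eq:AW} again gives $dw-\lfloor w^2/4\rfloor$. For every smaller $c$, the function $\|L(AB^\T-A_0B_0^\T)\|^{-c}$ is therefore integrable near the origin, jointly in all four matrices. By homogeneity it is integrable on every bounded set. By Fubini's theorem it is locally integrable in $(A,B)$ for almost every $(A_0,B_0)$. Taking a sequence of such $c$ finishes the proof.
\end{proof}

\subsection{Sectors of a Cayley graph}

\begin{lemma}\label{lem:uncertainty}
Let $S$ have full spark. Suppose $T\in\C^{n\times n}$ has zero row sums and rank at most $D-1$, and that $PTP^\T$ is a multiple of $T$. If each row $i$ is constant on $i+S$, then $T=0$.
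\end{lemma}

\begin{proof}
We have $T_{ij}=\chi_\alpha(i)f(j-i)$ for some $\alpha$ and some function $f$ with sum zero. The rank of $T$ is the number of characters that occur in $f$, and the trivial character is not among them. If $f$ equals $c$ on $S$, then $f-c$ is a combination of at most $D$ characters that vanishes on $S$. Hence $f=c$ everywhere, and so $f=0$.
\end{proof}

Call $H$ a \emph{Fourier encoding} if it has rank $d$ and its column space is shift-invariant and orthogonal to $\ind$. Sines and cosines at any set of nonzero frequencies of $\Z_n$ span such a space.

\begin{corollary}[Fourier encodings]\label{cor:fourier}
Let $S$ have full spark and let $H$ be a Fourier encoding. If $D\ge k+r+1$, then Assumption~\ref{ass} holds with $R$ defined by $PH=HR$. Hence \eqref{eq:sector} holds for every invariant teacher and almost every teacher of rank $r$.
\end{corollary}

\begin{proof}
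We have $R^n=I$. The map $Z\mapsto T=HZH^\T$ preserves rank, produces zero row sums, and carries $\rho$ to conjugation by $P$. Also $L(Z)=0$ exactly when each row $i$ of $T$ is constant on $i+S$. This condition is shift-invariant, and Lemma~\ref{lem:uncertainty} applies.
\end{proof}

For example, take $d=n-1$ and keep $D$ fixed. The Fisher form then has rank $O(n)$ on a space of dimension $(n-1)^2$, and for large $n$ its kernel contains matrices of rank one. The LLC is still that of the identifiable model.

For the complex threshold, the encoder need not be frozen.

\begin{corollary}[Trainable encoders]\label{cor:deep}
Let a network produce, on one fixed input, a real analytic logit matrix $T(\theta)\in\R^{n\times n}$ of rank at most $k$. Suppose $T(\sigma\theta)=PT(\theta)P^\T$ for a linear map $\sigma$ of finite order. Let $\sigma\theta_\star=\theta_\star$ and $\rank T(\theta_\star)=r$. If $S$ has full spark and $D\ge k+r+1$, then the visible logit differences of $T(\theta)-T(\theta_\star)$ have the same complex threshold at $\theta_\star$ for the mask $S$ as for full attention.
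\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} to $\Phi=(T(\theta)-T(\theta_\star))(I-\ind\ind^\T/n)$, in the space of matrices with zero row sums. Its minors of size $k+r+1$ vanish identically, so we may take for $\mathcal C$ the matrices of rank at most $k+r$. Lemma~\ref{lem:uncertainty} gives the hypothesis on eigenvectors.
\end{proof}

\section{Arbitrary windows and rank-deficient teachers}

In this section $d=n$ and $H$ is invertible. Replacing $(A,B)$ by $(HA,HB)$, we may assume $H=I$. Except in Section~\ref{sec:composite}, the set $S$ has full spark. We write $U[i]$ for the submatrix of $U$ with rows in $i+S$.

To reach small windows and the multiplicity, we integrate out the queries and separate the singular values of the key matrix from its singular vectors. The mask enters through the singular vectors, which we control by a second fixed-point argument.

\subsection{An integral over the Grassmannian}

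Represent a point of $\Gr_j(\R^n)$ by an $n\times j$ matrix $U$ with orthonormal columns. Let $\delta_i(U)$ be the product of the $\min(j,D)$ singular values of $U[i]$, and put
\[
W_j(U)=\prod_{i\in\Z_n}\delta_i(U)^{-1}.
\]
In particular $W_0=W_n=1$.

\begin{proposition}[Angular integrability]\label{prop:grass}
With respect to the uniform measure, $W_D^{\,c}$ is integrable for all $0<c<1$. For $j\ne D$, the function $W_j^{1+\eta}$ is integrable for some $\eta>0$.
\end{proposition}

\begin{proof}
Let $0<j<n$, and write $p_I$ for the Pl\"ucker coordinates. Let $\mathcal I_i$ be the family of $j$-sets contained in $i+S$ if $j\le D$, and containing $i+S$ if $j\ge D$. The Cauchy--Binet formula gives
\[
\det(1+tU[i]^\T U[i])=\sum_Ip_I(U)^2(1+t)^{|I\cap(i+S)|}.
\]
Comparing coefficients of $t^{\min(j,D)}$ shows that $\delta_i^2=\sum_{I\in\mathcal I_i}p_I^2$.

On $X=\Gr_j(\C^n)$, let $\fa_i$ be the ideal sheaf generated by the $p_I$ with $I\in\mathcal I_i$, and let $\fa=\prod_i\fa_i$. By \eqref{eq:realcomplex} in local charts, it suffices to prove that $\cJ(\fa^c)=\cO_X$ for rational $c<1$, and also for $c=1$ when $j\ne D$.

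\emph{Step 1: fixed points.}
The shift $P$ preserves $\fa$. Its eigenvalues are distinct, so its fixed points on $X$ are the spans of $j$ characters. At such a point every $U[i]$ has rank $\min(j,D)$, by full spark. Thus the zero set of $\fa$ contains no fixed point.

\emph{Step 2: positivity.}
Take a log resolution $\pi:Y\to X$ with $\fa_i\cO_Y=\cO_Y(-F_i)$, and put $F=\sum_iF_i$. The chosen Pl\"ucker coordinates generate $\pi^*\cO(1)-F_i$. There are $n$ queries and $-K_X=\cO(n)$, so
\[
\Lambda=\pi^*(-K_X)-F
\]
is globally generated. We claim that $\Lambda$ is big if $j\ne D$.

Let $V_i\subset\C^n$ consist of the vectors that vanish on $i+S$. The $i$th linear system defines the rational map $U\mapsto U+V_i$ if $j<D$, and $U\mapsto U\cap V_i$ if $j>D$. The class $\Lambda$ is the pullback of an ample class under the product of these maps. By semicontinuity of fibre dimension, it is enough to find one fibre, off the zero set of $\fa$, that is a single point. We use the fibre through a fixed point $U_0$.

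If $j<D$, every $U$ in this fibre lies in $\bigcap_i(U_0+V_i)$. This space is shift-invariant, so it is spanned by characters. If it contained a character outside $U_0$, then $j+1\le D$ characters would be dependent on $S$. Hence it equals $U_0$, and $U=U_0$.

If $j>D$, every $U$ in the fibre contains $U'=\sum_i(U_0\cap V_i)$. This space is shift-invariant, so it is spanned by $j'\le j$ characters. Since $U'\cap V_0=U_0\cap V_0$, full spark gives $\max(0,j'-D)=j-D$. Hence $j'=j$, and again $U=U_0$. This proves the claim.

\emph{Step 3: vanishing.}
The $\mathbb Q$-divisor
\[
\Delta=\pi^*(-K_X)-cF=(1-c)\,\pi^*(-K_X)+c\Lambda
\]
is nef and big for each $c$ under consideration, and $K_Y+\lceil\Delta\rceil=K_{Y/X}-\lfloor cF\rfloor$. By (V1) and (V2), $\cJ=\cJ(\fa^c)$ has no higher cohomology. Neither does $\cO_X$. If $\cJ\ne\cO_X$, then $H^0(\cJ)=0$, so the only cohomology of $\cO_X/\cJ$ is the constants. By (Lef), its support contains a fixed point. This contradicts Step 1.
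\end{proof}

When $S$ is an interval and $j=D$, the divisor of $\fa$ is the positroid boundary, and its log canonicity also follows from the Frobenius splitting of Knutson, Lam and Speyer \cite{KLS}.

\subsection{The masked zero-target block}

We first omit both the teacher and the softmax. Let $A,B\in\R^{n\times v}$ be standard Gaussian, and put
\[
\mathcal Z_v(\tau)=\E\exp\Bigl(-\frac\tau2\sum_i\sum_{j\in i+S}(AB^\T)_{ij}^2\Bigr),
\qquad \nu_v=nv-\lfloor v^2/4\rfloor.
\]

\begin{proposition}\label{prop:zero}
Let $1\le v\le2n-1$. As $\tau\to\infty$,
\[
\mathcal Z_v(\tau)\lesssim
\begin{cases}
\tau^{-\nu_v/2}(\log\tau)^{\ind_{\{v\text{ odd}\}}},&\nu_v<nD,\\
\tau^{-nD/2},&\nu_v>nD,\\
\tau^{-nD/2+\varepsilon}\quad\text{for every }\varepsilon>0,&\nu_v=nD.
\end{cases}
\]
\end{proposition}

\begin{proof}
Integration over $A$ gives $\mathcal Z_v=\E\,G(B)$, where
\[
G(B)=\prod_i\det\bigl(I+\tau B[i]B[i]^\T\bigr)^{-1/2}.
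\]
Let $l=\min(n,v)$, let $\gamma_1\ge\dots\ge\gamma_l$ be the singular values of $B$, and let $U_j$ consist of its first $j$ left singular vectors. The spans of the $U_j$ are jointly independent of the singular values, and each is uniform on its Grassmannian.

We have $BB^\T\succeq U_j\diag(\gamma_1^2,\dots,\gamma_j^2)U_j^\T\succeq\gamma_j^2U_jU_j^\T$. Restricting to $i+S$ and taking determinants gives
\begin{align}
\det(I+\tau B[i]B[i]^\T)&\ge\delta_i(U_j)^2\prod_{t\le j}\tau\gamma_t^2
&&\text{if }j\le\min(D,l),\label{eq:low}\\
\det(I+\tau B[i]B[i]^\T)&\ge\delta_i(U_{D+1})^2\,(\tau\gamma_{D+1}^2)^D
&&\text{if }l>D.\label{eq:high}
\end{align}
Put $x_t=\max(1,\sqrt\tau\,\gamma_t)$ for $t\le l$, and $x_t=1$ for $t>l$. Let $W=\sum_{j=0}^lW_j(U_j)$, and let $W'$ be the same sum without the term $j=D$. Then
\begin{equation}\label{eq:three}
G\le W\,(x_1\cdots x_D)^{-n},\qquad
G\le W'\,(x_1\cdots x_{D-1})^{-n},\qquad
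G\le W'\,x_{D+1}^{-nD}.
\end{equation}
For the first two bounds, use \eqref{eq:low} with $j$ equal to the number of displayed factors $x_t$ that exceed $1$. For the third, use \eqref{eq:high} if $x_{D+1}>1$, and $G\le1$ otherwise.

Describe a product $\prod_tx_t^{-\alpha_t}$ by the partial sums $g(j)=\sum_{t\le j}\alpha_t$. The three products in \eqref{eq:three} correspond to
\[
g_0(j)=n\min(j,D),\qquad g_-(j)=n\min(j,D-1),\qquad g_+(j)=nD\,\ind_{\{j>D\}}.
\]
The weight $W$ need not be integrable, but $W^{1-\varepsilon}W'^{\,\varepsilon}$ is integrable for $0<\varepsilon<1$. This follows from Proposition~\ref{prop:grass} and H\"older's inequality with exponent $(1+\eta)/\varepsilon$ on the second factor, because the resulting power of $W$ is
\[
\frac{(1-\varepsilon)(1+\eta)}{1+\eta-\varepsilon}<1.
\]
We therefore take a weighted geometric mean of the first bound in \eqref{eq:three} with one of the other two. Independence and Lemma~\ref{lem:sv} in the appendix give, for either sign,
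\begin{equation}\label{eq:feps}
\mathcal Z_v\lesssim\tau^{-\frac12\min f_\varepsilon}(\log\tau)^{\kappa-1},\qquad
f_\varepsilon(j)=(1-\varepsilon)g_0(j)+\varepsilon g_\pm(j)+(n-j)(v-j).
\end{equation}
Here $j$ ranges over $0,\dots,l$, and $\kappa$ is the number of minimizers. If $g_\pm=g_0$ at all minimizers of $f_0$, then for small $\varepsilon$ the functions $f_\varepsilon$ and $f_0$ have the same minimum and the same minimizers.

Let $h(j)=nj+(n-j)(v-j)=nv-j(v-j)$. Its minimum is $\nu_v$, attained at $\lfloor v/2\rfloor$ and $\lceil v/2\rceil$, both of which are at most $l$. For $j\le D$ we have $f_0(j)=h(j)$. For $j\ge D$ we have $f_0(j)\ge nD$, with equality exactly when $j=l$.

If $\nu_v<nD$, the minimizers of $h$ satisfy $nj\le h(j)<nD$. They are therefore the minimizers of $f_0$, and we use $g_-$. If $\nu_v>nD$, then $nl=h(l)>nD$. So $l>D$ is the only minimizer of $f_0$, and we use $g_+$. If $\nu_v=nD$, then $g_-$ gives $f_\varepsilon\ge nD-n\varepsilon$.
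\end{proof}

\subsection{Exact coefficient and multiplicity}

\begin{theorem}[Exact LLC on prime Cayley graphs and sliding windows]\label{thm:exact}
Let $S\subset\Z_n$ have full spark and size $D\ge2$, and let $H$ be invertible. Let $1\le k\le n-1$ and $0\le r\le k$, and put
\[
\nu=n(k+r)-\bigl\lfloor(k+r+1)^2/4\bigr\rfloor.
\]
For almost every teacher of rank $r$, the LLC at the canonical point is
\begin{equation}\label{eq:main}
\lambda=\tfrac12\min\{n(D-1),\ \nu\}.
\end{equation}
If $\nu\ne n(D-1)$ or $k=r$, then
\begin{equation}\label{eq:mult}
m=\begin{cases}
2,&\nu<n(D-1)\text{ and }k-r\text{ is positive and even},\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
For prime $n$, both formulas hold for every $S$ and all $k,r$ in the stated range.
\end{theorem}

\begin{proof}
For a matrix $Z$, let $\bar Z_i$ be the mean of row $i$ over $i+S$, and put
\[
Q(Z)=\sum_i\sum_{j\in i+S}(Z_{ij}-\bar Z_i)^2.
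\]
By \eqref{eq:loss} we may replace $K$ by $Q(AB^\T-\cstar)$.

\emph{Step 1: the softmax is one extra column.}
Let $(A,B)$ range over a bounded open set $\Omega$ of pairs of $n\times w$ matrices, and write $Z=AB^\T$. In the integral $\mathcal Z_{w+1}(\tau)$, with $\tau\ge1$, restrict to the factors
\[
[A\ \ y],\quad \diag(u)\,[B\ \ \ind],\qquad
u\in[1,2]^n,\quad|y_i+\bar Z_i|\le\tau^{-1/2}.
\]
On this region the Gaussian density and the Jacobian of the substitution are bounded below. The product has entries $u_j(Z_{ij}+y_i)$, so its masked sum of squares is at most $4Q(Z)+4nD/\tau$. Integrating over $u$ and $y$ gives
\begin{equation}\label{eq:softmax}
\int_\Omega e^{-2\tau Q(AB^\T)}\,dA\,dB\lesssim\tau^{n/2}\mathcal Z_{w+1}(\tau).
\end{equation}

\emph{Step 2: the teacher is $r$ extra columns.}
Since $w+1\le2n-1$, Proposition~\ref{prop:zero} bounds the right side of \eqref{eq:softmax}. Call this bound $\psi(\tau)$. Take $\Omega$ to be a cube centred at the origin and split the columns as in \eqref{eq:absorb}. By Fatou's lemma, for almost every $(A_0,B_0)$ in its cube,
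\[
\liminf_{\tau\to\infty}\ \psi(\tau)^{-1}\int e^{-2\tau Q(AB^\T-A_0B_0^\T)}\,dA\,dB<\infty.
\]
The domain of this integral contains a neighbourhood of the canonical point, so the integral is at least a constant times $\tau^{-\lambda}(\log\tau)^{m-1}$. Let the cubes exhaust the space, and note that $\nu_{w+1}=\nu+n$. For almost every teacher we obtain
\[
2\lambda\ge\min\{n(D-1),\nu\}.
\]
If equality holds and $\nu\ne n(D-1)$, we also obtain $m\le2$ when $\nu<n(D-1)$ and $k-r$ is even, and $m\le1$ otherwise.

\emph{Step 3: the case $\nu\le n(D-1)$.}
Let the columns of $E\in\R^{n\times(n-1)}$ be an orthonormal basis of $\ind^\perp$. Then
\[
Q(AB^\T-\cstar)\lesssim\|A(E^\T B)^\T-\cstar E\|^2,
\]
and the right side is comparable to the loss of full attention. For almost every teacher, $\cstar E$ has rank $r$. Put $s=k-r$. With $M=n$ and $N=n-1$, formula \eqref{eq:AW} becomes
\[
r(2n-1-r)+(n-r)s-\max_{0\le j\le s}(j+1)(s-j)=\nu.
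\]
There are two maximizers exactly when $s$ is positive and even. Hence $2\lambda\le\nu$, and equality holds by Step 2. It follows also that $m\ge2$ when $s$ is positive and even.

\emph{Step 4: the case $\nu>n(D-1)$.}
Every point $([A_0\ \ 0],[B_0\ \ B_1])$ is a zero of the loss. By Lemma~\ref{lem:jac} in the appendix and Fubini's theorem, for almost every teacher there are arbitrarily small $B_1$ at which the $n(D-1)$ free logit differences have independent differentials. The LLC at such a point is $n(D-1)/2$. These points accumulate at the canonical point, so $2\lambda\le n(D-1)$.

This proves \eqref{eq:main}. It also proves \eqref{eq:mult} when $r<k$ and $\nu\ne n(D-1)$.

\emph{Step 5: the remaining multiplicities.}
If $r=k$, the polynomial map $(A,B)\mapsto L(AB^\T)$ has constant rank near almost every $(A_0,B_0)$. The loss is then comparable to a sum of squares of local coordinates, so $m=1$.

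Finally, let $n$ be prime and $r<k$. The equality $\nu=n(D-1)$ would make $n$ divide
\[
\lfloor(w+1)/2\rfloor\,\lceil(w+1)/2\rceil.
\]
Both factors lie between $1$ and $n-1$, so this cannot happen.
\end{proof}

\begin{corollary}[Sharp window size]\label{cor:window}
In the setting of Theorem~\ref{thm:exact}, if $D\ge k+r+1$, then the mask $S$ has the same $\lambda$ and $m$ as full attention. So does every mask containing it, whether or not that mask has any symmetry. If $D\le k+r$ and $n>\lfloor(k+r+1)^2/4\rfloor$, then $(\lambda,m)=(n(D-1)/2,\,1)$, and $\lambda$ is strictly smaller than for full attention.
\end{corollary}

\begin{proof}
In the first case $n(D-1)\ge nw>\nu$, and Step 3 identifies the values with those of full attention. The loss of a larger mask lies between these two losses, up to constants. In the second case $n(D-1)\le nw-n<\nu$.
\end{proof}

\subsection{Composite order}\label{sec:composite}

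Some arithmetic condition on $S$ is needed, even for connected graphs. Let $n\ge40$ be divisible by $4$, and take
\[
S=\{0,\ \pm1,\ \pm n/4,\ n/2\},\qquad k=5,\qquad r=0.
\]
Require the four keys in each coset of $\langle n/4\rangle$ to lie in an affine plane of $\R^5$. This has codimension $3$ per coset. The six keys seen by a query then span an affine space of dimension at most $4$, so at most four linear conditions on that query make its attention uniform.

The zero set of the loss is thus a cone of codimension at most $3n/4+4n$. Near a smooth point of this cone the loss is at most a constant times the squared distance to it. Hence $2\lambda\le19n/4$. A sliding window with the same $D=6$ has $2\lambda=5n-9$ by Theorem~\ref{thm:exact}. The two values of $2\lambda$ differ by at least $n/4-9$.

\section{Limitations and Future Work}

Theorem~\ref{thm:sector} determines $\lambda$ but not $m$. Theorem~\ref{thm:exact} omits a null set of teachers, which we do not describe, and leaves $m$ open when $n$ is composite, $r<k$ and $\nu=n(D-1)$. For trainable encoders, Corollary~\ref{cor:deep} concerns the complex threshold. By \eqref{eq:realcomplex}, it gives equality of the masked and unmasked LLCs whenever the unmasked model satisfies $\lct=2\lambda$, and we make no claim of equality otherwise. Finally, the Lefschetz formula uses one automorphism at a time. It would be interesting to know when the sectors of a noncyclic group can play the same role.

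\appendix
\section{Proof details}

\subsection{The singular-value integral}\label{app:sv}

The following is the usual Laguerre-ensemble estimate with general weights; compare \cite[\S4.4]{Treisman}.

\begin{lemma}\label{lem:sv}
Let $B$ be a standard Gaussian $N\times v$ matrix, real $(\beta=1)$ or complex $(\beta=2)$. Let $\gamma_1\ge\dots\ge\gamma_l$ be its singular values, where $l=\min(N,v)$, and put $x_t=\max(1,\sqrt\tau\,\gamma_t)$. Given $\alpha_t\ge0$, let
\[
f(j)=\sum_{t\le j}\alpha_t+(N-j)(v-j),\qquad j=0,\dots,l,
\]
have minimum $f_*$, attained $\kappa$ times. Then
\[
\E\prod_tx_t^{-\beta\alpha_t}\lesssim\tau^{-\beta f_*/2}(\log\tau)^{\kappa-1}.
\]
\end{lemma}

\begin{proof}
The ordered singular values have density proportional to
\[
\prod_t\gamma_t^{\beta(|N-v|+1)-1}e^{-\beta\gamma_t^2/2}\prod_{t<t'}(\gamma_t^2-\gamma_{t'}^2)^\beta
\ \le\ \prod_t\gamma_t^{\beta c_t-1}e^{-\beta\gamma_t^2/2},
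\]
where $c_t=N+v-2t+1$. Note that $\sum_{t>j}c_t=(N-j)(v-j)$.

By monotonicity we may take $\tau=4^q$ with $q$ a positive integer. Let $e_t$ be $\lfloor-\log_2\gamma_t\rfloor$, truncated to $[0,q]$. Then $e_1\le\dots\le e_l$ and $x_t\ge2^{q-e_t-1}$. A given sequence $(e_t)$ has probability $\lesssim2^{-\beta\sum c_te_t}$.

Set $e_0=0$, $e_{l+1}=q$ and $y_j=e_{j+1}-e_j$. The $y_j$ are nonnegative integers with sum $q$, and
\[
\sum_t\bigl[c_te_t+\alpha_t(q-e_t)\bigr]=\sum_{j=0}^ly_jf(j).
\]
So the expectation is at most a constant times
\[
2^{-\beta qf_*}\sum_y2^{-\beta\sum_jy_j(f(j)-f_*)}.
\]
The coordinates $y_j$ with $f(j)>f_*$ contribute convergent geometric series. Once they are fixed, the others can be chosen in at most $(q+1)^{\kappa-1}$ ways.
\end{proof}

This also verifies the complex threshold quoted after \eqref{eq:AW}. For a complex Gaussian $M\times v$ matrix $A$,
\[
\E_A\,e^{-\tau\|AB^\T\|^2}=\prod_t(1+\tau\gamma_t^2)^{-M}\le\prod_tx_t^{-2M}.
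\]
The lemma with $\alpha_t=M$ shows that $\lct(AB^\T)$ is at least the value \eqref{eq:AW} for $r=0$. For $r>0$ we only use the case $M=N=d\ge k$. There the normal form \cite[Proposition 1]{VMDG} is given by rational formulas, so it holds over $\C$. It splits off $r(2d-r)$ coordinate functions, each of which adds $1$ to the threshold, and leaves a zero-target block. The reverse inequality is \eqref{eq:realcomplex}.

\subsection{Regular points near the canonical point}

The next lemma is a dimension-count statement for circulant patterns, of the kind studied in \cite{BBS}.

\begin{lemma}\label{lem:jac}
In the setting of Theorem~\ref{thm:exact}, suppose $n(D-1)\le\nu$. For almost every $(A_0,B)\in\R^{n\times r}\times\R^{n\times k}$, the map $(A,B)\mapsto L(AB^\T)$ has differential of rank $n(D-1)$ at $([A_0\ \ 0],B)$.
\end{lemma}

\begin{proof}
The map $L$ records the masked entries modulo row constants. So we must show that the matrices
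\[
X\,[B\ \ \ind]^\T+A_0Y^\T,
\]
with $X$ and $Y$ arbitrary, take all possible values on the $nD$ masked entries. This is the nonvanishing of a minor, so it suffices to check it at one complex point $(A_0,B)$. Put
\[
I=\{0,\dots,r-1\},\qquad J=\bigl\{\lfloor tn/(k+1)\rfloor:0\le t\le k\bigr\}.
\]
Since $k+1\le n$, the set $J$ has $k+1$ elements. Take the columns of $A_0$ to be $\chi_\alpha$ for $\alpha\in I$, and those of $B$ to be $\chi_\beta$ for $\beta\in J\setminus\{0\}$. We then obtain every matrix $\chi_\alpha\chi_\beta^\T$ with $\alpha\in I$ or $\beta\in J$. Its entry at $(i,i+s)$ is $\chi_{\alpha+\beta}(i)\chi_\beta(s)$.

Fix $\zeta=\alpha+\beta$. The available $\beta$ form the set $J\cup(\zeta-I)$. For an integer $a$, the condition $a\le\lfloor tn/(k+1)\rfloor<a+r$ confines $t$ to a half-open interval of length $r(k+1)/n$. Hence the cyclic interval $\zeta-I$ contains at most $\lceil r(k+1)/n\rceil$ points of $J$. The hypothesis gives
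\[
r(k+1)\le\lfloor(w+1)^2/4\rfloor\le n(w+1-D),
\]
and therefore
\[
|J\cup(\zeta-I)|\ge(w+1)-(w+1-D)=D.
\]
By full spark, these characters $\chi_\beta$ span all functions on $S$. The image thus contains $\chi_\zeta\otimes\C^S$ for every $\zeta$, and these spaces span $\C^{\Z_n\times S}$.
\end{proof}

\end{document}
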